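\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\X}{\mathcal{X}_d}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Par}{\mathcal{P}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\Loss}{\mathscr{L}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vb}{\bm{b}}
\newcommand{\mW}{\bm{W}}
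\newcommand{\mV}{\bm{V}}
\DeclareMathOperator{\sgn}{sgn}

\title{An Elementary Proof of Depth Separation\\ in Norm-Bounded Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parkinson, Ongie, Willett, Shamir and Srebro proved that, when ReLU networks of unbounded width are regularized by the norm of their weights, some targets on a product of two spheres take exponentially many samples to learn at depth 2 and polynomially many at depth 3. We give a short proof that needs neither spherical harmonics nor polynomial approximation. Our target is itself a small depth-3 network, which on most inputs computes a product of coordinate signs. The depth-2 lower bound reduces to the fact that $\sin^2$ averages less than $2/3$ over every interval centered at the origin. We keep the original input distribution, learning rules and depth-3 sample complexity, and raise the lower bound on the depth-2 error from $10^{-4}$ to $1-o(1)$. The same lemmas give the companion theorem that there is no separation in the opposite direction.
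\end{abstract}

\section{Introduction}

A network with more parameters than training examples can still generalize if its weights are small \citep{bartlett,neyshabur,golowich}. This motivates a model of learning in which the width is unrestricted and a function is charged the least squared weight norm that realizes it, known as its \emph{representation cost} \citep{savarese,ongie}. Classical separations between depths 2 and 3 count neurons \citep{eldan,daniely}, so they do not by themselves say whether depth helps in this model.

\citet{parkinson} showed that it does, and that the advantage can be measured in samples.

\begin{theorem}[Depth Separation, Informal]\label{thm:inf1}
For suitable targets $f_d$ on $\Sph^{d-1}\times\Sph^{d-1}$, norm-regularized depth-3 networks reach error $\varepsilon$ from $\mathrm{poly}(d,1/\varepsilon)$ samples, whereas norm-regularized depth-2 networks need $2^{\Omega(d)}$ samples to reach a fixed constant error.
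\end{theorem}

They also showed that the extra layer never costs more than a polynomial.

\begin{theorem}[No Reverse Separation, Informal]\label{thm:inf2}
Polynomial sample complexity at depth 2 implies polynomial sample complexity at depth 3.
\end{theorem}

The difficult step is to exhibit a target that is cheap at depth 3 and far from everything that is cheap at depth 2. \citet{parkinson} use a sawtooth function of an inner product. Their lower bound imports a theorem of \citet{daniely}, proved by harmonic analysis on the sphere. To apply it, they bound the distance from the sawtooth to low-degree polynomials and estimate the dimension of a space of spherical harmonics. Their upper bound approximates the square function, then the inner product, and then the target. The recent Gaussian separation of \citet{bortolotto} follows a similar plan with Hermite polynomials.

We instead start from a product $\chi$ of $\lfloor d/3\rfloor$ coordinate signs, one from each block of three coordinates. Given the lengths of the blocks, their directions are independent. The correlation of $\chi$ with a plane wave therefore factors, and a one-variable integral bounds every factor by $\sqrt{2/3}$, whatever the lengths and the frequency. The Fourier series of $|t|$ transfers this bound to ReLU units. Replacing each sign by a steep ramp gives a depth-3 network, and we take that network as the target, so nothing remains to be approximated.

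Several ingredients have earlier sources. Bounding output weights from below by testing against a function nearly orthogonal to every unit is the method of \citet{hajnal} and \citet{kurkova}. Parities underlie the separation of \citet{safran}, and product structure in the Fourier domain underlies that of \citet{venturi}. Closest to our construction is the work of \citet{zhu} on the harder problem of width lower bounds with unrestricted weights. They use the parity of signs, compute it with ramps and triangular waves, and factor its Fourier transform. Their factorization is for a product distribution whose coordinates are bounded away from zero. The step we add is the conditioning on triples, which makes such a factorization available for the uniform measure on the sphere. To pass from approximation to learning we follow \citet{parkinson}: compare with an interpolant at depth 2, and use Rademacher complexity at depth 3.

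The paper thus offers two things:
\begin{enumerate}
\item Complete proofs of both theorems. Beyond calculus and elementary probability, we use only two textbook inequalities for Rademacher averages, stated in Appendix~\ref{app:est}. The lower bound uses neither.
\item Somewhat stronger conclusions. Depth-2 learning is asymptotically no better than predicting zero, and depth-3 learning needs only width $d$, at every accuracy.
\end{enumerate}

\subsection{Outline}
Section~\ref{sec:cost} recalls the representation cost. Section~\ref{sec:approx} introduces the target and contains the central argument. The learning rules are defined in Section~\ref{sec:rules}. The theorems are stated formally in Section~\ref{sec:main} and proved in Sections~\ref{sec:sep} and~\ref{sec:rev}, and Section~\ref{sec:conc} concludes. Appendix~\ref{app} supplies the routine estimates.

\subsection{Notation}
Let $d\ge2$ and $\X=\Sph^{d-1}\times\Sph^{d-1}\subset\R^{2d}$. Unless stated otherwise, $\vx=(x_1,\dots,x_{2d})$ is uniform on $\X$, and expectations and $L^2$ norms refer to this law. Note that $\|\vx\|^2=2$. For a distribution $\D$ on $\X\times[-1,1]$ and an i.i.d.\ sample $S=\{(\vx_i,y_i)\}_{i=1}^m$ with $m\ge1$, put
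\[
\Loss_{\D}(f)=\E_{(\vx,y)\sim\D}(f(\vx)-y)^2,\qquad
\Loss_S(f)=\frac1m\sum_{i=1}^m(f(\vx_i)-y_i)^2 .
\]
We write $[t]_+=\max(t,0)$, and set $\sgn t=1$ for $t>0$ and $\sgn t=-1$ otherwise.

\section{Norm-Based Control and the Representation Cost}\label{sec:cost}

Let $\NN_L$ be the set of functions on $\X$ computed by depth-$L$ ReLU networks of any finite width. At depths 2 and 3 these have the forms
\[
f_{\bm\phi}(\vx)=\sum_j a_j[\vw_j^\top\vx+b_j]_++c
\qquad\text{and}\qquad
f_{\bm\phi}(\vx)=\vw_3^\top[\mW_2[\mW_1\vx+\vb_1]_++\vb_2]_++b_3,
\]
where $\bm\phi$ lists all weights and biases. The representation cost of $f\in\NN_L$ is
\[
R_L(f)=\inf\bigl\{\|\bm\phi\|^2/L:\ f_{\bm\phi}\text{ has depth $L$ and equals $f$ on }\X\bigr\}.
\]
At depth 2, the AM--GM inequality gives
\begin{equation}\label{eq:amgm}
\sum_j|a_j|\,\|(\vw_j,b_j)\|\le\|\bm\phi\|^2/2 .
\end{equation}
If $c=0$, we can make \eqref{eq:amgm} an equality by deleting the units that contribute zero to the left side and rescaling the others so that $|a_j|=\|(\vw_j,b_j)\|$. This changes neither the function nor the left side.

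\section{Depth Separation in Approximation from a Product of Signs}\label{sec:approx}

Set $k=\lfloor d/3\rfloor$ and $\tau=d^{-7/4}$. Define
\begin{equation}\label{eq:target}
\chi(\vx)=\prod_{j=1}^k\sgn x_{3j},\qquad
f_d(\vx)=\psi\Bigl(\sum_{j=1}^k\frac{[\tau-x_{3j}]_+-[-x_{3j}]_+}{\tau}\Bigr),
\end{equation}
where
\[
\psi(s)=1-2[s]_++4\sum_{\ell=1}^{k-1}(-1)^{\ell-1}[s-\ell]_+
\]
interpolates the values $\psi(\ell)=(-1)^\ell$, $\ell=0,\dots,k$, linearly. Each summand in \eqref{eq:target} lies in $[0,1]$, so $f_d$ takes values in $[-1,1]$. The $j$th summand is $1$ when $x_{3j}\le0$ and $0$ when $x_{3j}\ge\tau$. Hence $f_d=\chi$ unless some $x_{3j}$ lies in $(0,\tau)$. A union bound and a count of the weights give the following; see Appendix~\ref{app:target}.

\begin{lemma}\label{lem:target}
$\E[\chi f_d]\ge1-2d^{-1/4}$ and $R_3(f_d)\le4d^{5/2}$.
\end{lemma}

The next lemma is the source of the separation.

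\begin{lemma}\label{lem:corr}
If $d\ge6$, then $|\E[\chi g]|\le(2/3)^{k/2}R_2(g)$ for every $g\in\NN_2$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:wave}
\bigl|\E[\chi(\vx)e^{i\vw^\top\vx}]\bigr|\le(2/3)^{k/2}\qquad\text{for all }\vw\in\R^{2d}.
\end{equation}
Let $\vz_j=(x_{3j-2},x_{3j-1},x_{3j})$ for $j\le k$, and condition on the lengths $\|\vz_j\|$ and on $x_{3k+1},\dots,x_{2d}$. Rotating the triples separately preserves the law of $\vx$, so their directions are conditionally independent and uniform on $\Sph^2$. The conditional expectation is thus a number of modulus one times $k$ factors of the form $\E[\sgn(u_3)e^{i\vv^\top\vu}]$, with $\vu$ uniform on $\Sph^2$ and $\vv\in\R^3$.

The symmetry $\vu\mapsto-\vu$ removes the cosine part of such a factor; in particular the factor is zero if $\vv=\bm0$. Otherwise, $\vv^\top\vu$ is uniform on $[-r,r]$ with $r=\|\vv\|$, by Archimedes' formula for the area of a spherical zone. Therefore
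\[
\bigl|\E[\sgn(u_3)e^{i\vv^\top\vu}]\bigr|^2
\le\E\sin^2(\vv^\top\vu)
=\frac12-\frac{\sin2r}{4r}
\le\frac12+\frac1{2\pi}<\frac23,
\]
where we used that $\sin 2r<0$ forces $2r>\pi$. This proves \eqref{eq:wave}.

Now consider a unit with $\|(\vw,b)\|=1$. Its input $t=\vw^\top\vx+b$ satisfies $|t|\le\sqrt3<\pi$, so the Fourier series of $|t|$ on $[-\pi,\pi]$ gives
\[
[t]_+=\frac t2+\frac\pi4-\frac2\pi\sum_{n=1,3,5,\dots}\frac{\cos nt}{n^2}.
\]
Since $k\ge2$, the function $\chi$ is odd in both $x_3$ and $x_6$ (almost everywhere), and hence orthogonal to affine functions. The absolute values of the cosine coefficients sum to $\pi/4<1$. Applying \eqref{eq:wave} at each frequency $n\vw$ yields $|\E[\chi(\vx)[\vw^\top\vx+b]_+]|\le(2/3)^{k/2}$. By homogeneity and \eqref{eq:amgm}, every parameterization $\bm\phi$ of $g$ then satisfies $|\E[\chi g]|\le(2/3)^{k/2}\|\bm\phi\|^2/2$. Take the infimum over $\bm\phi$.
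\end{proof}

Because $|\chi|=1$, we have $\|f_d-g\|_{L^2}\ge\E[\chi f_d]-\E[\chi g]$, and the two lemmas combine as follows.

\begin{corollary}\label{cor:approx}
If $d\ge6$, then $\|f_d-g\|_{L^2}\ge1-2d^{-1/4}-(2/3)^{k/2}R_2(g)$ for every $g\in\NN_2$.
\end{corollary}

\section{Norm-Based Learning Rules}\label{sec:rules}

We use the rules of \citet{parkinson}. The Pareto frontier $\Par_L(S)$ consists of those $f\in\NN_L$ for which no member of $\NN_L$ is at least as good in both of the criteria $(\Loss_S,R_L)$ and strictly better in one. It contains every minimizer of the weight decay objective $\Loss_S+\lambda R_L$, for every $\lambda>0$.

\begin{definition}
For $\theta>0$ and $\alpha\ge1$, the rule $\A_L^{\theta,\alpha}$ returns any $f\in\NN_L$ with
\[
\Loss_S(f)\le\alpha\theta\qquad\text{and}\qquad
R_L(f)\le\alpha\inf\{R_L(g):g\in\NN_L,\ \Loss_S(g)\le\theta\}.
\]
The exact rule $\A_L^\theta$ is the case $\alpha=1$.
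\end{definition}

\begin{definition}
The oracle rule $\A_L^*$ returns a member of $\Par_L(S)$ of least population loss.
\end{definition}

Our upper bounds hold for every admissible output of $\A_3^{\theta,\alpha}$. Our statements about $\A_2^*$ hold for every rule with values in $\Par_2(S)$. Nothing therefore depends on how a minimizer is selected.

\section{Main Results: Depth Separation in Learning}\label{sec:main}

In both theorems, fix constants $\alpha\ge1$ and $0<\kappa<1/\alpha$. Let $\varepsilon>0$, $0<\delta\le1/2$ and $\theta=\kappa\varepsilon$. The letter $C$ denotes a sufficiently large constant depending only on $\alpha$ and $\kappa$. The basic case is $\alpha=1$, $\kappa=1/4$, which is the exact rule with $\theta=\varepsilon/4$.

\begin{theorem}[Depth Separation in Learning]\label{thm:sep}
Let $\D_d$ be the law of $(\vx,f_d(\vx))$, with $\vx$ uniform on $\X$ and $f_d$ as in \eqref{eq:target}.
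\begin{enumerate}
\item If $|S|\le2^{d/12}$, then $\E_S[\Loss_{\D_d}(\A_2^*(S))]\ge1-O(d^{-1/4})$. In particular, this expectation is at least $0.0001$ once $d$ exceeds an absolute constant.
\item If $|S|\ge C\,d^{15}\varepsilon^{-2}\log(1/\delta)$, then $\Loss_{\D_d}(\A_3^{\theta,\alpha}(S))\le\varepsilon$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

\begin{theorem}[No Reverse Separation in Learning]\label{thm:rev}
Let $\D$ be a distribution on $\X\times[-1,1]$ under which $\vx$ is uniform. Suppose that for each $\eta>0$ there is a positive integer $m_2(\eta)$ such that $\E_S[\Loss_\D(\A_2^*(S))]\le\eta$ for $|S|\ge m_2(\eta)$. If
\[
|S|\ge C\,m_2(\theta/16)^{\frac{6(d+3)}{d-1}}\,\varepsilon^{-2}\log(1/\delta),
\]
then $\Loss_\D(\A_3^{\theta,\alpha}(S))\le\varepsilon$ with probability at least $1-\delta$. The exponent is at most $30$, so this sample size is polynomial in $d$ whenever $m_2$ is.
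\end{theorem}

\begin{remark}
These are Theorems 5.1 and 5.2 of \citet{parkinson}, with a larger error in the lower bound and with an additive $d$ removed from the last sample size. Their statements take $\theta=\varepsilon/4$, so that $\theta/16=\varepsilon/64$, and regard $\alpha$ as a small constant such as $2$. Their proofs for general $\alpha$ take $\theta=\varepsilon/(2\alpha)$. The condition $\alpha\kappa<1$ covers both choices. Some such condition is necessary: if $\alpha\kappa>1$ and $\varepsilon$ is slightly below $\E y^2$, then on large samples the zero function is an admissible output with loss above $\varepsilon$.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:sep} compares the learner with just two networks: an interpolant of width $|S|$, and $f_d$, of width at most $d$. Restricting the width can only increase a representation cost. So if the rules and costs are restricted to width $\omega$, Part 1 still holds for $\omega\ge|S|$ and Part 2 for $\omega\ge d$. The original construction requires width of order $d^{7/2}\varepsilon^{-1/2}$ in Part 2.
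\end{remark}

\section{Proof of Depth Separation}\label{sec:sep}

\subsection{Proof of Theorem~\ref{thm:sep}, Part 1}

A sample can be memorized with one unit per point, and a Pareto optimal network cannot cost more than an interpolant. This gives the following bound, proved in Appendix~\ref{app:interp}.

\begin{lemma}\label{lem:interp}
Suppose the $m$ inputs in $S$ are independent and uniform on $\X$, and the labels lie in $[-1,1]$. With probability at least $1-d^{-1/2}$, every $g\in\Par_2(S)$ has $R_2(g)\le8m^{\frac{d+3}{d-1}}$.
\end{lemma}

\begin{proof}[Proof of Part 1]
We may assume $d\ge6$. For $m=|S|\le2^{d/12}$ we have $m^{4/(d-1)}\le2$. Also $(2/3)^{k/2}\le2(2/3)^{d/6}$. On the event of Lemma~\ref{lem:interp}, the network $g=\A_2^*(S)$ therefore satisfies
\[
(2/3)^{k/2}R_2(g)\le2(2/3)^{d/6}\cdot16\cdot2^{d/12}=32\,(8/9)^{d/12}.
\]
Corollary~\ref{cor:approx} gives $\Loss_{\D_d}(g)=\|f_d-g\|_{L^2}^2\ge1-O(d^{-1/4})$ on this event. The event has probability at least $1-d^{-1/2}$ and the loss is nonnegative, so the claim follows.
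\end{proof}

\subsection{Proof of Theorem~\ref{thm:sep}, Part 2}

The depth-3 rule succeeds whenever some cheap network has small population loss. This is a standard consequence of uniform convergence, proved in Appendix~\ref{app:est}.

\begin{lemma}\label{lem:learn}
Let $\D$ be a distribution on $\X\times[-1,1]$, let $M\ge1$, and suppose some $g\in\NN_3$ has $R_3(g)\le M$ and $\Loss_\D(g)\le\theta/2$. If $|S|\ge CM^6\varepsilon^{-2}\log(1/\delta)$, then $\Loss_\D(\A_3^{\theta,\alpha}(S))\le\varepsilon$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}[Proof of Part 2]
Apply Lemma~\ref{lem:learn} to $g=f_d$. Its loss is zero, and Lemma~\ref{lem:target} allows $M=4d^{5/2}$.
\end{proof}

\section{Proof of No Reverse Separation}\label{sec:rev}

\begin{proof}[Proof of Theorem~\ref{thm:rev}]
Run $\A_2^*$ on a sample of size $n=m_2(\theta/16)$. By Markov's inequality, its population loss exceeds $\theta/2$ with probability at most $1/8$. The conclusion of Lemma~\ref{lem:interp} fails with probability at most $1/\sqrt2$. These numbers sum to less than one, so there exists $g\in\NN_2$ with
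\[
\Loss_\D(g)\le\theta/2\qquad\text{and}\qquad R_2(g)\le8n^{\frac{d+3}{d-1}}.
\]
The identity $g=[g]_+-[-g]_+$ turns a depth-2 parameterization $\bm\phi$ of $g$ into a depth-3 parameterization of squared norm at most $2\|\bm\phi\|^2+2$. Hence $R_3(g)\le(4R_2(g)+2)/3\le12n^{\frac{d+3}{d-1}}$. Apply Lemma~\ref{lem:learn}.
\end{proof}

\section{Conclusion}\label{sec:conc}

A lower bound on the depth-2 norm only requires a test function that correlates weakly with each single unit. On the sphere, a product of signs is such a function, for an elementary reason, and a second hidden layer computes it cheaply on most inputs. These two facts suffice for the full separation in sample complexity.

The theorem asserts the existence of a hard target, and we have used the freedom to choose a convenient one. The harmonic analysis of \citet{daniely} gives information that our argument does not: it applies to a whole class of inner-product functions and can yield approximation lower bounds of order $2^{\Omega(d\log d)}$. As in \citet{parkinson}, the Lipschitz constant of the target grows with $d$, the exponent $15$ is not optimized, and the results concern learning rules rather than the dynamics of training.

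\appendix

\section{Technical Lemmas and Their Proofs}\label{app}

\subsection{Slabs and caps}

The angle $\Theta$ between a uniform point of $\Sph^{d-1}$ and a fixed unit vector has density $Z^{-1}\sin^{d-2}s$ on $[0,\pi]$. By $\cos s\ge1-s^2/2$ and Bernoulli's inequality,
\[
Z=\int_{-\pi/2}^{\pi/2}\cos^{d-2}s\,ds\ge\frac2{\sqrt d}\Bigl(1-\frac1{2d}\Bigr)^d\ge\frac1{\sqrt d}.
\]
The density is thus at most $\sqrt d\,\min(1,s^{d-2})$. For $0<t\le1$ it follows that
\begin{equation}\label{eq:sphere}
\Prob(0<\cos\Theta<t)\le\sqrt d\,\arcsin t\le2t\sqrt d,
\qquad
\Prob(\Theta\le t)\le\frac{\sqrt d\;t^{d-1}}{d-1}\le\frac{2t^{d-1}}{\sqrt d}.
\end{equation}

\subsection{The target is close to $\chi$ and has polynomial $R_3$ cost}\label{app:target}

\begin{proof}[Proof of Lemma~\ref{lem:target}]
If $d=2$, then $f_d=\chi=1$ and both claims are clear. Let $d\ge3$. By \eqref{eq:sphere} and a union bound, $\Prob(f_d\ne\chi)\le2k\tau\sqrt d\le d^{-1/4}$. Since $\chi f_d\ge-1$ everywhere, the first claim follows.

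Formula \eqref{eq:target} is a network with hidden widths $2k$ and $k$, output bias $1$, and
\[
\|\mW_1\|_F^2+\|\vb_1\|^2\le3k,\qquad
\|\mW_2\|_F^2=2k^2/\tau^2,\qquad
\|\vb_2\|^2\le k^3,\qquad
\|\vw_3\|^2\le16k.
\]
Multiplying these four groups of parameters by $\lambda$, $\lambda^{-2}$, $\lambda^{-1}$ and $\lambda$, respectively, preserves the function for any $\lambda>0$. With $\lambda=d^{3/4}$ we obtain
\[
3R_3(f_d)\le7d\lambda^2+\frac{d^2}{\tau^2\lambda^4}+\frac{d^3}{\lambda^2}+1\le10d^{5/2}.\qedhere
\]
\end{proof}

\subsection{Interpolating with one unit per sample}\label{app:interp}

\citet{parkinson} place a three-unit tent at each sample point. A single unit supported on a cap is enough; see, for example, \citet[Proposition 10.1]{shmalo} for this construction on one sphere.

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Put $t=m^{-2/(d-1)}\le1$ and $\gamma=t^2/3$. Apply \eqref{eq:sphere} to the components of the inputs in the first sphere. There are fewer than $m^2/2$ pairs, so with probability at least $1-d^{-1/2}$ every pair of these components forms an angle greater than $t$. Then $\vx_i^\top\vx_j\le1+\cos t\le2-\gamma$ for $i\ne j$, while $\vx_j^\top\vx_j=2$. Consequently
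\[
h(\vx)=\sum_{j=1}^m\frac{y_j}{\gamma}\,[\vx_j^\top\vx-2+\gamma]_+
\]
has $\Loss_S(h)=0$. Since $\|(\vx_j,\gamma-2)\|\le\sqrt6$, the equality case of \eqref{eq:amgm} gives
\[
R_2(h)\le\sqrt6\,m/\gamma\le8m^{\frac{d+3}{d-1}}.
\]
Any $g\in\NN_2$ with $R_2(g)>R_2(h)$ is dominated by $h$, and so lies outside $\Par_2(S)$.
\end{proof}

\subsection{Estimation error at depth 3}\label{app:est}

Let $\xi_1,\dots,\xi_m$ be independent uniform signs. We use two general facts.
\begin{itemize}
\item \emph{Contraction} \citep[Theorem 4.12]{ledoux}. If $T\subset\R^m$ is bounded and each $\varphi_i$ is $K$-Lipschitz with $\varphi_i(0)=0$, then
\[
\E\sup_{\bm t\in T}\Bigl|\sum_i\xi_i\varphi_i(t_i)\Bigr|\le2K\,\E\sup_{\bm t\in T}\Bigl|\sum_i\xi_it_i\Bigr|.
\]
\item \emph{Uniform deviations} \citep[Theorem 4.10]{wainwright}. If the functions in $\mathcal Q$ are bounded in absolute value by $b$ and $Z_1,\dots,Z_m$ are i.i.d., then with probability at least $1-\delta$,
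\[
\sup_{q\in\mathcal Q}\Bigl|\frac1m\sum_iq(Z_i)-\E q(Z_1)\Bigr|
\le\frac2m\,\E\sup_{q\in\mathcal Q}\Bigl|\sum_i\xi_iq(Z_i)\Bigr|+b\sqrt{\frac{2\log(1/\delta)}m}.
\]
\end{itemize}
The layer-by-layer estimate below is due to \citet{neyshabur}; see also \citet{golowich}.

\begin{proof}[Proof of Lemma~\ref{lem:learn}]
Let $m=|S|$, $\mathcal F=\{f\in\NN_3:R_3(f)\le\alpha M\}$ and $B=\sqrt{5\alpha M}$. Each $f\in\mathcal F$ has a parameterization with $\|\bm\phi\|^2\le4\alpha M$. Absorb the biases by appending a constant coordinate $1$ to the input and to both hidden layers. This gives
\[
f(\vx)=\mV_3[\mV_2[\mV_1\bar\vx]_+]_+,\qquad\bar\vx=(\vx,1),\qquad\|\mV_\ell\|_F\le B,
\]
and in particular $|f|\le\sqrt3B^3$.

Fix the sample. Let $\mathcal H_0=\{\vx\mapsto\bar\vx\}$ and $\mathcal H_\ell=\{[\mV h]_+:h\in\mathcal H_{\ell-1},\ \|\mV\|_F\le B\}$, and put $T_\ell=\E_\xi\sup_{h\in\mathcal H_\ell}\|\sum_i\xi_ih(\vx_i)\|$. Cauchy--Schwarz gives $T_0\le\sqrt{3m}$. Summing squares over the rows of $\mV$ and using homogeneity,
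\[
\Bigl\|\sum_i\xi_i[\mV h(\vx_i)]_+\Bigr\|\le\|\mV\|_F\sup_{\|\vv\|\le1}\Bigl|\sum_i\xi_i[\vv^\top h(\vx_i)]_+\Bigr|.
\]
Contraction then gives $T_\ell\le2BT_{\ell-1}$, and hence
\[
\E_\xi\sup_{f\in\mathcal F}\Bigl|\sum_i\xi_if(\vx_i)\Bigr|\le BT_2\le4B^3\sqrt{3m}.
\]
The map $t\mapsto(t-y_i)^2-y_i^2$ vanishes at $0$ and is $O(B^3)$-Lipschitz for $|t|\le\sqrt3B^3$. Also $\E_\xi|\sum_i\xi_iy_i^2|\le\sqrt m$. One more contraction therefore shows that $\E_\xi\sup_{f\in\mathcal F}|\sum_i\xi_i(f(\vx_i)-y_i)^2|=O(B^6\sqrt m)$. The losses are bounded by $O(B^6)$, so with probability at least $1-\delta$,
\[
\Delta:=\sup_{f\in\mathcal F}|\Loss_S(f)-\Loss_\D(f)|=O\Bigl(\alpha^3M^3\sqrt{\log(1/\delta)/m}\Bigr).
\]
For large enough $C$, this gives $\Delta\le\varepsilon\min(\kappa/2,\,1-\alpha\kappa)$.

On this event $\Loss_S(g)\le\theta/2+\Delta\le\theta$. Any output $\hat f$ of $\A_3^{\theta,\alpha}$ thus has $R_3(\hat f)\le\alpha R_3(g)\le\alpha M$. So $\hat f\in\mathcal F$, and
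\[
\Loss_\D(\hat f)\le\Loss_S(\hat f)+\Delta\le\alpha\kappa\varepsilon+(1-\alpha\kappa)\varepsilon=\varepsilon.\qedhere
\]
\end{proof}

\end{document}
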